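# The Optimality Conditions of Box QP at Every Level of a Semidefinite Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen proved that relaxing the first- and second-order optimality conditions of box-constrained quadratic programming does not improve Shor's bound. We extend their theorem to every level of a semidefinite hierarchy graded by the number of variables. Its first level is Shor's bound, and it coincides with the preordering form of Lasserre's hierarchy when the Hessian has nonpositive diagonal. Suppose each optimality condition is multiplied by test functions of a prescribed set of at most $a$ variables, the sets being transitively closed. We show that level $k$ with the conditions is no stronger than level $ak$ without them. For $a=1$ this is an equivalence at every level, and the bound $ak$ is asymptotically exact as $a,k\to\infty$. We also construct instances in $n$ variables on which a degree-four relaxation with both kinds of conditions is exact, while either kind alone needs level $\Omega(n)$.

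## 1 Introduction

We consider semidefinite programming (SDP) relaxations of the box-constrained quadratic program

$$\nu^*:=\min\left\{ f(x):=\tfrac12x^TQx+c^Tx \;:\; x\in B:=[0,1]^n\right\},\tag{1}$$

where $Q$ is symmetric. Every minimizer satisfies the first- and second-order necessary conditions, so these may be added to (1) before it is relaxed. Our subject is how much they can add to the bound.

Burer and Chen (2011) showed that they add nothing to the bounded form (SDP$_0$) of the relaxation of Shor (1987). Their relaxation (SDP$_2$), which contains the second-order conditions, and their relaxation (SDP$_{12}$), which contains both kinds, have the same value as (SDP$_0$). Yıldırım (2025) proved an analogue for the first-order conditions over general polyhedra. It covers the reformulation-linearization (RLT) relaxation when its value is finite, and the SDP-RLT relaxation when its value is attained.

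These results concern relaxations of the lowest order. At high order, Nie (2019) showed that the first-order conditions make the hierarchy of Lasserre (2001) converge finitely, under assumptions that hold for the box. We know of no earlier work giving matching bounds on the number of levels that the conditions can save.

We obtain such bounds for a hierarchy $\nu_0(1)\le\nu_0(2)\le\cdots$ whose level counts variables rather than degree, as is usual for constraint satisfaction problems (Barak et al., 2011). The optimality conditions may be multiplied by test functions. A *pattern* $N$ is a transitively closed family of sets specifying which variables these functions may use, and its *width* $a$ is the size of its largest set. We write $\nu_1(k,N)$, $\nu_2(k,N)$ and $\nu_{12}(k,N)$ for level $k$ with the first-order conditions, the second-order conditions, and both.

Sections 2 and 3 present the conditions and the relaxations, and compare $\nu_0$ with Lasserre's hierarchy. In Section 4 we prove the main theorem,

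$$\nu_0(k)\le\nu_{12}(k,N)\le\nu_0(ak).$$

The theorem of Burer and Chen follows from the case $a=k=1$. In Section 5 we show that $ak$ cannot be replaced by any level at or below $(a-1)(k-\frac12)-1$, for any $a,k\ge2$. In Section 6 we give instances on which an explicit degree-four relaxation with both kinds of conditions is exact, whereas $\nu_1$ and $\nu_2$ remain inexact up to level $n/22-3$ for every pattern. Unlike Yıldırım's theorem, all of our results are confined to the box.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $e_i$ for the unit vectors, $\bullet$ for the trace inner product and $\circ$ for the Hadamard product. A *literal* is one of the functions $x_i$ and $1-x_i$, and $\bar\alpha:=1-\alpha$ for a literal $\alpha$. An affine function that is nonnegative on $\{0,1\}^n$ is a nonnegative combination of $1$ and literals. In examples we allow $f$ a constant term, which shifts all bounds equally.

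Let $\mathcal C$ be the space of continuous real functions on $B$, and let $\mathcal C(S)$ consist of those that depend only on the variables indexed by $S$. Put $\mathcal F_k:=\sum_{|S|\le k}\mathcal C(S)$.

A *functional* is a linear map $L:\mathcal C\to\mathbb R$ with $L(1)=1$. No continuity is assumed. It is *positive on* a subspace $\mathcal F$ if $L(p^2)\ge0$ for all $p\in\mathcal F$. In that case $\langle p,p'\rangle:=L(pp')$ satisfies the Cauchy–Schwarz inequality on $\mathcal F$, and $\|p\|:=L(p^2)^{1/2}$ is a seminorm. A functional has *level $k$* if it is positive on $\mathcal F_k$.

## 2 Optimality Conditions

Define the polynomials

$$g:=Qx+c,\qquad y_i:=-x_ig_i,\qquad z_i:=(1-x_i)g_i,\qquad w_i:=x_i(1-x_i).$$

The first-order conditions at $x\in B$ say that $g_i\le0$ if $x_i>0$, and $g_i\ge0$ if $x_i<1$. Equivalently,

$$y\ge0,\qquad z\ge0.\tag{2}$$

Here $y$ and $z$ are Lagrange multiplier expressions in the sense of Nie (2019).

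The second-order condition says that the principal submatrix of $Q$ indexed by $\{i:0<x_i<1\}$ is positive semidefinite. As Burer and Chen (2011, Proposition 2.1) observed, this is equivalent to

$$Q\circ ww^T\succeq0.\tag{3}$$

## 3 Semidefinite Relaxations

We first describe the relaxations that ignore (2) and (3), and then those that include them.

### 3.1 Shor's relaxation and the hierarchy above it

The bounded Shor relaxation is

$$\min\left\{\tfrac12Q\bullet X+c^T\hat x\;:\;0\le\hat x\le e,\ X\succeq\hat x\hat x^T,\ \operatorname{diag}(X)\le\hat x\right\}.\tag{SDP$_0$}$$

Our hierarchy is

$$\nu_0(k):=\min\{L(f): L\text{ has level }k\}.$$

The minimum exists by the following lemma.

**Lemma 3.1.** *Let $\mathcal S$ be a family of sets covering $[n]$, let $\mathcal F=\sum_{S\in\mathcal S}\mathcal C(S)$, and let $\mathcal K$ be the set of functionals positive on $\mathcal F$.*

*(i) If $L\in\mathcal K$, $S\in\mathcal S$ and $p\in\mathcal C(S)$, then $\|p\|\le\max_B|p|$. If also $p\ge0$, then $L(p)\ge0$.*

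*(ii) The minimum of $L(f)$ over $\mathcal K$ is attained.*

*Proof.* A nonnegative member of $\mathcal C(S)$ has its square root in $\mathcal C(S)$. Applying this to $p$ when $p\ge0$, and to $\max_B p^2-p^2$ in general, gives (i).

Let $\mathcal W$ be the span of the products of two members of $\mathcal F$. It contains $1$ and $f$. By (i) and Cauchy–Schwarz, each $h\in\mathcal W$ has a bound $|L(h)|\le C_h$ valid for all $L\in\mathcal K$. Every linear map on $\mathcal W$ extends linearly to $\mathcal C$. Hence the restrictions to $\mathcal W$ of the members of $\mathcal K$ form a nonempty closed subset of $\prod_{h\in\mathcal W}[-C_h,C_h]$, and Tychonoff's theorem gives (ii). □

For comparison, let $\lambda(k)$ be Lasserre's bound of order $k$ in preordering form. It is the minimum of $\Lambda(f)$ over linear maps $\Lambda$ on polynomials such that $\Lambda(1)=1$ and

$$\Lambda\Big(p^2\prod_{i\in S}w_i\Big)\ge0\qquad\text{whenever }\deg p+|S|\le k.\tag{4}$$

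Part (ii) below uses Bernstein operators, as de Klerk and Laurent (2010) do for error bounds on the box.

**Proposition 3.2.** *(i) $\nu_0(1)$ is the optimal value of (SDP$_0$).*

*(ii) For all integers $k,q\ge1$,*
$$\lambda(k)\le\nu_0(k)\le\lambda(qk)+\frac1{8q}\sum_i\max\{Q_{ii},0\}.$$
*In particular, $\nu_0(k)=\lambda(k)$ if $\operatorname{diag}(Q)\le0$.*

*Proof.* (i) If $L$ has level 1, then $(L(x),L(xx^T))$ is feasible for (SDP$_0$) by positivity and Lemma 3.1(i).

Conversely, let $(\hat x,X)$ be feasible, and let $\Lambda$ be the linear map on quadratics with these moments and $\Lambda(1)=1$. The number $\sigma_i:=X_{ii}-\hat x_i^2$ lies in $[0,\hat x_i(1-\hat x_i)]$. So we can choose $0\le\alpha_i\le\hat x_i\le\beta_i\le1$ with $(\hat x_i-\alpha_i)(\beta_i-\hat x_i)=\sigma_i$, taking $\alpha_i=\beta_i$ when $\sigma_i=0$.

Let $G=\prod_i\{\alpha_i,\beta_i\}$. A quadratic vanishing on $G$ is a linear combination of the polynomials $(x_i-\alpha_i)(x_i-\beta_i)$ and of affine multiples of those $x_i-\hat x_i$ with $\sigma_i=0$. The map $\Lambda$ annihilates the former by construction and the latter by Cauchy–Schwarz. Thus $\Lambda$ extends to a functional $L$ that depends only on values on $G$. Every $p\in\mathcal F_1$ agrees on $G$ with an affine function, so $L$ has level 1.

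(ii) In (4) we have $p\prod_{i\in S}\sqrt{w_i}\in\mathcal F_k$, which gives the first inequality.

For the second, let $\Lambda$ be feasible at order $qk$. Let $\xi_{il}$, for $i\in[n]$ and $l\in[q]$, be independent Bernoulli variables with means $x_i$, and put $\xi_i=q^{-1}\sum_l\xi_{il}$. For $h\in\mathcal C$, the expectation $\mathbb E\,h(\xi)$ is a polynomial in $x$. Define $L(h):=\Lambda(\mathbb E\,h(\xi))$.

If $p\in\mathcal F_k$, then $p(\xi)$ is a multilinear polynomial of degree at most $qk$ in the $\xi_{il}$. Expanding it about the means gives

$$p(\xi)=\sum_Tp_T(x)\prod_{(i,l)\in T}(\xi_{il}-x_i),\qquad \mathbb E\,p(\xi)^2=\sum_Tp_T^2\prod_{(i,l)\in T}w_i,$$

with $\deg p_T+|T|\le qk$. After even powers of the $w_i$ are absorbed into the squares, each term has the form (4) at order $qk$. So $L$ has level $k$. Finally,

$$L(f)=\Lambda(f)+\frac1{2q}\sum_iQ_{ii}\Lambda(w_i),$$

and $0\le\Lambda(w_i)\le\frac14$ because $\frac14-w_i$ is a square. □

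### 3.2 Relaxations of the optimality conditions

The relaxation (SDP$_{12}$) of Burer and Chen adds to (SDP$_0$) a matrix $M\succeq0$ that linearizes the outer product of $(1,x,y,w)$ with itself. Its first column is $(1,\hat x,\hat y,\hat w)$, and its blocks include $X$, $M_{xy}$ and $W$. The added constraints are

$$\begin{gathered}\hat y\ge0,\qquad Q\hat x+c+\hat y\ge0,\qquad \operatorname{diag}(M_{xy})=\hat y=-\operatorname{diag}(QX)-c\circ\hat x,\\ \hat w=\hat x-\operatorname{diag}(X),\qquad Q\circ W\succeq0.\end{gathered}\tag{5}$$

Their (SDP$_2$) keeps only the second-order part, and lies between (SDP$_0$) and (SDP$_{12}$).

To carry this to all levels, call $N=(N_1,\dots,N_n)$ a *pattern* if

$$i\in N_i\subseteq[n],\qquad\text{and}\qquad j\in N_i\ \Longrightarrow\ N_j\subseteq N_i.\tag{6}$$

Its *width* is $\max_i|N_i|$. Any family of sets can be enlarged to a pattern by taking its reflexive and transitive closure. At level $k$ we relax (2) and (3) to

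$$L(p_i^2y_i)\ge0,\qquad L(p_i^2z_i)\ge0\qquad(i\in[n]),\tag{7}$$

$$\sum_{i,j}Q_{ij}\,L(p_iw_i\,p_jw_j)\ge0,\tag{8}$$

required for all *test functions* $p_i\in\mathcal C(N_i)\cap\mathcal F_k$.

Let $\nu_1(k,N)$, $\nu_2(k,N)$ and $\nu_{12}(k,N)$ be the infima of $L(f)$ over the functionals of level $k$ that satisfy (7), (8), and both, respectively. Evaluation at a minimizer of (1) is feasible, so

$$\nu_0(k)\le\nu_j(k,N)\le\nu_{12}(k,N)\le\nu^*\qquad(j=1,2).\tag{9}$$

**Proposition 3.3.** *For every pattern $N$, the value of (SDP$_{12}$) is at most $\nu_{12}(1,N)$.*

*Proof.* We restate the completion argument of Burer and Chen (2011, Section 6.2). Given a feasible $L$, let $\hat x,\hat y,\hat w$ be the images of $x,y,w$ under $L$. We seek an affine function $\eta_i$ of $x_i$ with $L(\eta_i)=L(x_i\eta_i)=\hat y_i$.

Such a function exists if the Gram matrix of $1$ and $x_i$ is nonsingular. Otherwise $\|x_i-\hat x_i\|=0$, so $\hat y_i=-\hat x_iL(g_i)$ and $L(z_i)=(1-\hat x_i)L(g_i)$. Then (7) gives

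$$0\le(1-\hat x_i)\hat y_i=-\hat x_iL(z_i)\le0,$$

and the constant $\eta_i=\hat y_i$ works.

Let $M$ be the Gram matrix of $(1,x,\eta,w)$, all of whose entries lie in $\mathcal F_1$. Since $z=g+y$, the constraints (5) follow from (7) and (8) with constant test functions. □

## 4 Equivalence of the Hierarchies up to the Width

Burer and Chen derive their first-order inequalities by perturbing an optimal solution of (SDP$_0$) along paths induced by affine changes of one coordinate. We apply this idea to nonlinear changes of all coordinates at once. The first step is to enlarge $\mathcal F_k$ to a space that such changes preserve.

Fix $k$ and a pattern $N$ of width $a$. Put $N(S):=\bigcup_{i\in S}N_i$ and

$$\mathcal F:=\sum_{|S|\le k}\mathcal C(N(S)),\qquad\text{so that}\qquad\mathcal F_k\subseteq\mathcal F\subseteq\mathcal F_{ak}.\tag{10}$$

**Lemma 4.1.** *Let $L$ minimize $L(f)$ among the functionals positive on $\mathcal F$. If $T:B\to B$ satisfies $T_i\in\mathcal C(N_i)$ for all $i$, then $L(f(T))\ge L(f)$.*

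*Proof.* By (6), $N(N(S))=N(S)$. Hence $p\in\mathcal C(N(S))$ implies $p(T)\in\mathcal C(N(S))$, and composition with $T$ maps $\mathcal F$ into itself. The functional $h\mapsto L(h(T))$ is therefore positive on $\mathcal F$, and the claim follows from the minimality of $L$. □

**Theorem 4.2.** *For every instance of (1), every $k\ge1$ and every pattern $N$ of width $a$,*

$$\nu_0(k)\le\nu_{12}(k,N)\le\nu_0(ak).$$

*If $a=1$, then $\nu_0(k)=\nu_1(k,N)=\nu_2(k,N)=\nu_{12}(k,N)$, and every optimal functional for $\nu_0(k)$ satisfies (7) and (8).*

*Proof.* Take $L$ as in Lemma 4.1; it exists by Lemma 3.1. By (10), $L$ has level $k$ and $L(f)\le\nu_0(ak)$. In view of (9), it suffices to verify (7) and (8).

Suppose that $\phi_i\in\mathcal C(N_i)$ for all $i$ and that $x\mapsto x+t\phi(x)$ maps $B$ into $B$. Lemma 4.1 gives

$$t\,L(g^T\phi)+\tfrac12t^2L(\phi^TQ\phi)\ge0.\tag{11}$$

Let $p_i\in\mathcal C(N_i)$. Since $p_i$ is bounded, the choices $\phi=-p_i^2x_ie_i$ and $\phi=p_i^2(1-x_i)e_i$ are admissible for small $t>0$. For these, $g^T\phi$ equals $p_i^2y_i$ and $p_i^2z_i$. Dividing (11) by $t$ and letting $t\downarrow0$ proves (7).

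The choice $\phi=(p_1w_1,\dots,p_nw_n)$ is admissible for small $t$ of either sign, because $x_i\pm w_i\in[0,1]$. So (11) forces $L(g^T\phi)=0$ and then $L(\phi^TQ\phi)\ge0$, which is (8).

If $a=1$, then $\mathcal F=\mathcal F_k$, and the argument applies to every optimal functional for $\nu_0(k)$. □

With Propositions 3.2(i) and 3.3, the case $a=k=1$ shows that (SDP$_0$), (SDP$_2$) and (SDP$_{12}$) have the same value. Proposition 3.2(ii) transfers the theorem to Lasserre's hierarchy.

**Corollary 4.3.** *Let $N$ have width $a$. Let $\lambda_{12}(k,N)$ be the bound obtained by adding (7) and (8) to (4), for all polynomial test functions $p_i\in\mathcal C(N_i)$ of degree at most $k$. Then, for every integer $q\ge1$,*

$$\lambda_{12}(k,N)\le\lambda(qak)+\frac1{8q}\sum_i\max\{Q_{ii},0\}.$$

*If $\operatorname{diag}(Q)\le0$, then $\lambda(k)\le\lambda_{12}(k,N)\le\lambda(ak)$.*

*Proof.* Restricting functionals to polynomials shows that $\lambda_{12}(k,N)\le\nu_{12}(k,N)$. Now apply Theorem 4.2 and Proposition 3.2(ii). □

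## 5 Sharpness of the Bound

In this section we show that the level $ak$ in Theorem 4.2 is asymptotically best possible, including its constant. The optimality conditions will force single variables to record sums of up to $a-1$ binary variables.

### 5.1 Two lemmas on integrality

For odd $m\ge3$, put

$$K(u):=u_1+\dots+u_m-m/2.$$

Then $K^2\ge\frac14$ on $\{0,1\}^m$. We use the following result of Grigoriev (2001) and Laurent (2003, Theorem 6); see also Kunisky and Moore (2022, Section 1.1).

**Lemma 5.1.** *For odd $m\ge3$ there is a linear map $\tilde{\mathbb E}$ on the functions on $\{0,1\}^m$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[K^2]=0$, and $\tilde{\mathbb E}[p^2]\ge0$ for every polynomial $p$ of degree at most $(m-1)/2$.*

The restriction of a member of $\mathcal F_r$ to binary values of $u$, with any other variables fixed, is a polynomial of degree at most $r$. So fixing the other variables and applying $\tilde{\mathbb E}$ gives a functional of level $(m-1)/2$.

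The second lemma lets level $k$ reason about sums of $2k-1$ integer-valued variables, whatever their range. Its proof follows the derivation of the inequality of Mandelstam and Tamm (1945) in quantum mechanics. Given $L$ of level $k$, call an affine function $V$ *integral* if it involves at most $k$ variables and $L(\cos2\pi V)=1$.

**Lemma 5.2.** *Let $L$ have level $k$, let $V$ be integral, and let $U$ be affine.*

*(i) If $U$ is integral, and $U$ and $V$ together involve at most $k$ variables, then $U+V$ and $U-V$ are integral.*

*(ii) If $U$ involves at most $k-1$ variables, then*
$$\arccos L(\cos2\pi U)\le2\pi\|U-V\|.$$

*Proof.* Extend $\langle\cdot,\cdot\rangle$ to pairs of functions by summing over the two components. Put $D=U-V$ and

$$\psi_\theta=(\cos\theta U,\sin\theta U),\qquad\chi_\theta=(\cos\theta V,\sin\theta V),\qquad h(\theta)=\langle\psi_\theta,\chi_\theta\rangle=L(\cos\theta D).$$

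Both pairs have norm 1, so $|h|\le1$. Since $\|\chi_{2\pi}-(1,0)\|^2=2-2L(\cos2\pi V)=0$, we have

$$h(2\pi)=L(\cos2\pi U).\tag{12}$$

This proves (i), because $-V$ is also integral.

For (ii), note that $\psi_\theta$ and $\chi_\theta$ are differentiable in $\theta$ in the supremum norm, and hence in $\|\cdot\|$ by Lemma 3.1(i). Therefore

$$h'(\theta)=-L(D\sin\theta D)=\langle\zeta_\theta,\chi_\theta\rangle,\qquad\zeta_\theta:=(-D\sin\theta U,\ D\cos\theta U).$$

The components of $\zeta_\theta$ lie in $\mathcal F_k$, because $D\in\mathcal F_1$ and $U$ involves at most $k-1$ variables. Moreover $\|\zeta_\theta\|=\|D\|$ and $\langle\zeta_\theta,\psi_\theta\rangle=0$. By Cauchy–Schwarz,

$$|h'|=|\langle\zeta_\theta,\chi_\theta-h\psi_\theta\rangle|\le\|D\|\sqrt{1-h^2}.$$

So for $0<\rho<1$, the derivative of $\arccos(\rho h)$ is at most $\|D\|$ in absolute value. Integrate over $[0,2\pi]$, let $\rho\uparrow1$, and use $h(0)=1$ and (12). □

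### 5.2 Proof of sharpness

**Theorem 5.3.** *Let $a,k\ge2$ and $0<\varepsilon<\frac14$, and let $m$ be the largest odd integer not exceeding $(a-1)(2k-1)$. There are an instance of (1) with $2m$ variables and a pattern $N$ of width $a$ such that*

$$\nu_{12}(k,N)=\nu^*=\tfrac14\qquad\text{and}\qquad\nu_0\big(\tfrac{m-1}2\big)\le\varepsilon.$$

*Here $\frac{m-1}2\ge(a-1)(k-\frac12)-1$, which is $(1-o(1))ak$ as $a,k\to\infty$.*

*Proof.* Partition $[m]$ into $2k-1$ nonempty intervals, called blocks, the largest having size $a-1$. Let $J_i$ consist of the indices $j\le i$ in the block of $i$. The variables are $u_1,\dots,u_m$ and $s_1,\dots,s_m$. With $\delta=\varepsilon/m$, put

$$\ell_i:=\frac1{a-1}\sum_{j\in J_i}u_j,\qquad f:=K^2+3\sum_iu_i(1-u_i)+\delta\sum_i(s_i-\ell_i)^2.$$

The pattern assigns $\{u_i\}$ to $u_i$, and $\{s_i\}\cup\{u_j:j\in J_i\}$ to $s_i$. It satisfies (6) and has width $a$.

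The functional $h\mapsto\tilde{\mathbb E}[h(u,0)]$ has level $(m-1)/2$. It gives $f$ the value $\delta\sum_i\|\ell_i\|^2$, which is at most $\varepsilon$ because $\|u_j\|\le1$. This proves the bound on $\nu_0$.

A binary $u$ with $K=\frac12$, together with $s_i=\ell_i$, shows that $\nu^*\le\frac14$. It remains to prove that $L(f)\ge\frac14$ for every $L$ of level $k$ satisfying (7) and (8).

The diagonal entry of $Q$ belonging to $u_i$ is at most $2-6+2\delta<0$. So (8) gives $L(u_i^2(1-u_i)^2)=0$. On $[0,1]$ we have

$$0\le1-\cos2\pi u_i\le8\pi^2u_i^2(1-u_i)^2,$$

and therefore $u_i$ is integral by Lemma 3.1(i).

The multiplier expressions of $s_i$ satisfy

$$\ell_i\,z_{s_i}+(1-\ell_i)\,y_{s_i}=(\ell_i-s_i)\,g_{s_i}=-2\delta(s_i-\ell_i)^2.$$

Both $\ell_i$ and $1-\ell_i$ are nonnegative combinations of $1$ and of literals of the $u_j$ with $j\in J_i$. Each of these is the square of a test function for $s_i$. So (7) gives

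$$\|s_i-\ell_i\|=0.\tag{13}$$

We claim that every $(a-1)s_i$ is integral, and argue by induction along each block. Let $V=u_i$ if $i$ is first in its block, and $V=(a-1)s_{i-1}+u_i$ otherwise. Then $V$ is integral by Lemma 5.2(i), as $k\ge2$. By (13), $\|(a-1)s_i-V\|=0$, and Lemma 5.2(ii) proves the claim.

Let $i_1,\dots,i_{2k-1}$ be the last indices of the blocks, and now put

$$U=(a-1)(s_{i_1}+\dots+s_{i_{k-1}})-\frac m2,\qquad V=-(a-1)(s_{i_k}+\dots+s_{i_{2k-1}}).$$

By Lemma 5.2(i), $V$ and $U+m/2$ are integral. Since $m$ is odd, $L(\cos2\pi U)=-1$. Lemma 5.2(ii) then yields $\|U-V\|\ge\frac12$, and $\|K\|=\|U-V\|$ by (13). The other terms of $f$ have nonnegative values under $L$, so $L(f)\ge\frac14$. □

## 6 Comparison of the First- and Second-Order Conditions

The proof of Theorem 5.3 uses positivity on nonpolynomial functions. We now show that a gain linear in $n$ already occurs for a finite relaxation of degree four, on instances where neither kind of condition achieves it alone.

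Let (RLT$_{12}$) be the problem of minimizing $L(f)$ over linear maps $L$ on polynomials of degree at most four, subject to $L(1)=1$ and

$$L(\pi)\ge0\quad\text{for all products $\pi$ of at most four literals},\tag{14a}$$

$$L(\pi y_i)\ge0,\quad L(\pi z_i)\ge0\quad\text{for all $i$ and all products $\pi$ of at most two literals},\tag{14b}$$

$$L(ww^T)\succeq L(w)L(w)^T,\qquad Q\circ L(ww^T)\succeq0.\tag{14c}$$

Constraints (14a) and (14b) are RLT constraints (Sherali and Adams, 1999), and (14c) is the second-order part of (SDP$_2$). Evaluation at a minimizer of (1) is feasible, so the optimal value is at most $\nu^*$.

### 6.1 The instances

We attach to $K^2$ a lightly weighted circuit that counts its inputs. The construction combines three known devices. Decreasing weights force local optima to evaluate a circuit, as in Schäffer and Yannakakis (1991) and, for box QP, Fearnley et al. (2023). Adders make counting arguments local, as in Buss (1987). The gate penalty, apart from its concave term, is due to Rosenberg (1975).

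Let $m=2^d-1$ with $d\ge3$. The variables are a switch $u_0$, inputs $u_1,\dots,u_m$, and gates. A *gate* $t=\alpha\wedge\beta$ is a new variable $t$ together with literals $\alpha,\beta$ of two distinct earlier variables. We use the following components.

- **Copies.** For $i\in[m]$, take $t_i^+=u_i\wedge u_0$, $t_i^-=u_i\wedge\bar u_0$ and $r_i=\bar t_i^+\wedge\bar t_i^-$. The output is $\bar r_i$.
- **Half adder on $\alpha,\beta$.** Take $t=\alpha\wedge\beta$, $t'=\bar\alpha\wedge\bar\beta$ and $s=\bar t\wedge\bar t'$. The sum is $s$ and the carry is $t$.
- **Full adder on $\alpha,\beta,\gamma$.** A half adder on $\alpha,\beta$ gives $s_1,t_1$, and one on $s_1,\gamma$ gives $s,t_2$. Take $r=\bar t_1\wedge\bar t_2$. The sum is $s$ and the carry is $\bar r$.

To count $2^j-1$ literals with $j\ge2$, count two groups of $2^{j-1}-1$ recursively. Then add the two results with a chain of $j-1$ full adders, using the remaining literal as the first carry. A single literal is its own count.

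Applied to $\bar r_1,\dots,\bar r_m$, this uses $m-d$ full adders and produces literals $b_0,\dots,b_{d-1}$, the binary digits of the count. There are $n=1+4m+7(m-d)\le11m$ variables, and every variable except $u_0$ feeds at most two gates.

Let $\delta=\varepsilon/m$, where $0<\varepsilon<\frac14$. Give the gate $t=\alpha\wedge\beta$ the weight $\delta_t=\delta\,16^{-h}$, where $h\ge1$ is the length of a longest path from $u_0,\dots,u_m$ to $t$. Its penalty is

$$P_t:=3t+\alpha\beta-2t(\alpha+\beta)+\tfrac12t(1-t).$$

At binary points $P_t\ge0$, with equality exactly when $t=\alpha\beta$. The objective is

$$f:=K^2+(m+1)\sum_{i=1}^mu_i(1-u_i)+\delta u_0(1-u_0)+\sum_t\delta_tP_t.\tag{15}$$

All diagonal entries of its Hessian $Q$ are negative.

A gate fed by $t$ has weight at most $\delta_t/16$, and the derivative of its penalty with respect to $t$ is at most 2 in absolute value. Hence

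$$g_t=\delta_t\left(\tfrac72-2\alpha-2\beta-t+\rho_t\right),\qquad|\rho_t|\le\tfrac14\text{ on }B.$$

It follows that, on $B$,

$$g_t\ge\delta_t/4\ \text{ if }\ 2\alpha+2\beta+t\le3,\qquad g_t\le-\delta_t/4\ \text{ if }\ \alpha=\beta=1.\tag{16}$$

### 6.2 Proof of separation

For $L$ feasible in (RLT$_{12}$) and polynomials $p,p'$ of degree at most three, write $p\sim p'$ if $L((p-p')\ell)=0$ for every affine $\ell$. For a product $\pi$ of at most three literals,

$$L(\pi)=0\ \Longrightarrow\ \pi\sim0,\tag{17}$$

because $L(\pi x_j)$ and $L(\pi\bar x_j)$ are nonnegative and sum to $L(\pi)$.

**Lemma 6.1.** *Let $L$ be feasible in (RLT$_{12}$) for the objective (15). Then $L(p)$ depends only on the values of $p$ on $\{0,1\}^n$. Moreover, every gate $t=\alpha\wedge\beta$ satisfies $t\sim\alpha\beta$ and $L(t\bar\alpha)=L(t\bar\beta)=0$.*

*Proof.* Since $Q_{ii}<0$, (14c) gives $L(w_i)^2\le L(w_i^2)\le0$. Applying (17) twice shows that $L(w_ip)=0$ for every quadratic $p$. Thus reducing a polynomial to its multilinear form does not change its value under $L$. This is the first assertion.

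Let $\pi$ be one of $t\bar\alpha\beta$, $t\alpha\bar\beta$ and $t\bar\alpha\bar\beta$. By (16), $\pi(g_t-\delta_t/4)$ agrees on $\{0,1\}^n$ with $\pi$ times a nonnegative affine function of the other variables. So (14a) gives $L(\pi g_t)\ge\delta_tL(\pi)/4\ge0$. The constraint on $y_t$ in (14b) gives $L(\pi g_t)\le0$. Hence $L(\pi)=0$.

For $\pi=\bar t\alpha\beta$, the same reasoning with $z_t$ gives $0\le L(\pi g_t)\le-\delta_tL(\pi)/4$, and again $L(\pi)=0$. Each of $t-\alpha\beta$, $t\bar\alpha$ and $t\bar\beta$ is a linear combination of these four products, so (17) completes the proof. □

**Lemma 6.2.** *For $L$ as in Lemma 6.1, $\ u_1+\dots+u_m\sim\sum_{j=0}^{d-1}2^jb_j$.*

*Proof.* Consider a gate $r=\bar t\wedge\bar t'$, and suppose that some literal $\kappa$ satisfies $L(t\kappa)=L(t'\bar\kappa)=0$. By (17), $L(tt')=L(tt'\kappa)+L(tt'\bar\kappa)=0$, so $tt'\sim0$. Since $r\sim\bar t\,\bar t'$, we obtain

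$$\bar r\sim t+t'.\tag{18}$$

We apply this three times, with Lemma 6.1 supplying the hypothesis.

For a copy, $\kappa=\bar u_0$ gives $\bar r_i\sim u_iu_0+u_i\bar u_0=u_i$.

For a half adder, $\kappa=\bar\alpha$ gives $\bar s\sim t+t'$. Since $t'\sim1-\alpha-\beta+t$, it follows that $\alpha+\beta\sim s+2t$.

For a full adder, $\kappa=s_1$ gives $\bar r\sim t_1+t_2$, and so $\alpha+\beta+\gamma\sim s+2\bar r$.

Summing the relations of the full adders, each multiplied by its place value, gives $\sum_i\bar r_i\sim\sum_j2^jb_j$. □

**Theorem 6.3.** *Let $m=2^d-1$ with $d\ge3$, and let $0<\varepsilon<\frac14$. The instance (15), which has at most $11m$ variables, has the following properties.*

*(i) The optimal value of (RLT$_{12}$) is $\nu^*=\frac14$.*

*(ii) For every pattern $N$ and every $k\le(m-5)/2$, we have $\nu_1(k,N)\le\varepsilon$ and $\nu_2(k,N)\le\varepsilon$.*

*Proof.* (i) A binary input with $K=\frac12$ and correctly evaluated gates shows that $\nu^*\le\frac14$.

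Let $L$ be feasible, and put $K'=\sum_j2^jb_j-m/2$. By Lemma 6.2, $L((K-K')(K+K'))=0$, so $L(K^2)=L(K'^2)$. Put

$$b=b_{d-1},\qquad R=\sum_{j<d-1}2^jb_j,\qquad R'=\sum_{j<d-1}2^j\bar b_j.$$

Then $K'=R+\frac12$ when $b=1$, and $K'=-R'-\frac12$ when $b=0$. So on $\{0,1\}^n$,

$$K'^2=\tfrac14+b(R^2+R)+\bar b(R'^2+R').$$

By Lemma 6.1 and (14a), $L(K'^2)\ge\frac14$. Every other term of (15) agrees on $\{0,1\}^n$ with a nonnegative combination of products of at most three literals. Hence $L(f)\ge\frac14$.

(ii) Let $t^0$ be the vector of gate values obtained by evaluating the circuit at $u_0=\dots=u_m=0$. In it, all $t_i^\pm$ are zero. For $\theta\in\{0,\frac12\}$ and $u\in\{0,1\}^m$, consider the point $x_\theta(u)=(\theta,u,t^0)$, and define

$$L_\theta(h):=\tilde{\mathbb E}[h(x_\theta(u))].$$

This functional has level $(m-1)/2$. At the points $x_\theta(u)$, the penalties of $t_i^+$ and $t_i^-$ sum to $u_i$, and all other gate penalties vanish. Therefore

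$$L_\theta(f)\le\delta/4+\delta m/16\le\varepsilon.$$

The points $x_0(u)$ are binary, so $w$ vanishes at them and $L_0$ satisfies (8). This proves the bound on $\nu_2$.

Next we check that every point $x_{1/2}(u)$ satisfies (2).

- For a gate with value 0 we have $\alpha+\beta\le\frac32$, and for a gate with value 1 we have $\alpha=\beta=1$. So (16) gives the required signs.
- For $i\in[m]$, the derivative $g_{u_i}$ differs from $(m+1)(1-2u_i)$ by at most $m+\delta/4$, so it has the required sign.
- For the switch, $g_{u_0}=\delta(1-2u_0)+\frac\delta8\sum_i(t_i^--t_i^+)=0$.

As a function of $u\in\{0,1\}^m$, each $y_j$ and each $z_j$ is thus nonnegative. Each is also the product of an affine function with a constant or a literal. It is therefore a nonnegative combination of products $\pi$ of at most two literals. For $p\in\mathcal F_k$,

$$L_{1/2}(p^2\pi)=L_{1/2}((p\pi)^2)\ge0,$$

since $k+2\le(m-1)/2$. So $L_{1/2}$ satisfies (7), which proves the bound on $\nu_1$. □

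The functional $L_{1/2}$ also annihilates all multiples of the complementarity products $w_jg_j$. Hence (ii) applies as well to Nie's relaxation of order $k$ built from $y$ and $z$.

The proof of (i) tests the first-order conditions of a gate only with functions of its two inputs. It therefore applies at level four with sets $N_i$ of size at most three that are not transitively closed. For large $m$, part (ii) shows that Theorem 4.2 would be false without the closure requirement in (6).

## 7 Conclusion

The equivalence of (SDP$_0$), (SDP$_2$) and (SDP$_{12}$) is the first case of an equivalence that holds at every level of the hierarchy $\nu_0$, with each variable's conditions tested by arbitrary continuous functions of that variable. With a pattern of width $a$, the conditions save at most a factor $a$ in the level, and this is asymptotically exact as $a,k\to\infty$. Without a restriction on the width, the two kinds of conditions together can reduce the required level from linear to constant, on instances where neither can do so alone.

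We have not determined the best replacement for $ak$ at fixed $a\ge2$ and $k$. It would also be useful to find a counterpart of the width for polyhedra without a product structure.
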